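\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\am}{\mathsf{a}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\allowdisplaybreaks

\begin{document}

\title{\bf Smooth Value Functions for a Dense Set of Costs: Drift Control on Compact Manifolds with Nowhere Vanishing Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
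\maketitle

\begin{abstract}
We study stochastic control problems on a compact manifold in which the control acts on the drift, and the noise is given by smooth vector fields without a common zero. A single noise direction is allowed in any dimension, with no bracket condition. We prove that the value function becomes $C^\infty$ after an arbitrarily small uniform change of the running and terminal costs, the dynamics being left unchanged. Thus the smoothness hypothesis of the classical verification theorem holds for a dense set of costs. An example shows that this can fail if the noise vanishes on a curve, or if the change must be small in the Lipschitz norm. The underlying result is that, for such noise and any continuous concave Hamiltonian, every Lipschitz viscosity solution of the semilinear equation is a locally uniform limit of smooth functions whose errors in the equation tend to zero locally uniformly.
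\end{abstract}

\section{Introduction and main results}

Let us first fix some notation. Throughout, $(M,g)$ is a compact Riemannian manifold without boundary, and $D\varphi$ is the differential of a function $\varphi$. Vector fields act as derivations, so that $\sigma\varphi=D\varphi(\sigma)$ and $\sigma^2\varphi=\sigma(\sigma\varphi)$. The supremum norm is written $\|\cdot\|$.

Let $T>0$, let $W$ be an $m$-dimensional Brownian motion, and let $U$ be a compact subset of a Euclidean space. The set $\mathcal U[t,T]$ of controls consists of the $U$-valued processes that are progressively measurable for the filtration of $W$. We consider the Stratonovich system
\begin{equation}\label{sys}
dX(s)=b(s,X(s),u(s))\,ds+\sum_{i=1}^m\sigma_i(s,X(s))\circ dW^i(s),\qquad X(t)=x\in M,
\end{equation}
and the cost functional
$$\mathcal J(t,x;u(\cdot))=\mathbb E\Big(\int_t^Tf(s,X(s),u(s))\,ds+h(X(T))\Big).$$

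\begin{assumption}\label{ass}\
\begin{itemize}
\item[1)] (Noise) The vector fields $\sigma_1,\dots,\sigma_m$ do not depend on the control, are $C^\infty$ in $(t,x)$, and have no common zero in $[0,T]\times M$.
\item[2)] (Drift) The vector field $b$ is continuous, and Lipschitz in $x$ uniformly in $(t,u)$.
\item[3)] (Costs) The functions $f$ and $h$ are continuous.
\end{itemize}
\end{assumption}

\noindent\textbf{Problem (OP).} For $(t,x)\in[0,T]\times M$, minimize $\mathcal J(t,x;\cdot)$ over $\mathcal U[t,T]$.

\medskip
The infimum $V(t,x)$ is the value function. The associated Hamilton--Jacobi--Bellman (HJB) equation is
\begin{equation}\label{hjb}
\partial_tV+LV+\mathbf H(t,x,DV)=0,\qquad V(T,\cdot)=h,
\end{equation}
where
$$L=\frac12\sum_{i=1}^m\sigma_i^2,\qquad \mathbf H(t,x,p)=\min_{u\in U}\big\{p(b(t,x,u))+f(t,x,u)\big\}.$$

Dynamic programming on manifolds was developed by Duncan \cite{Du}, Zhu \cite{Zh}, and Gao and L\"u \cite{GL}. The last paper, which also allows controlled noise, identifies $V$ as the unique viscosity solution of the HJB equation. It then obtains optimal feedback controls from a verification theorem \cite[Corollary 1.1]{GL}, under the hypothesis that $V\in C^{1,2}$. We ask how often this hypothesis is met.

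For elliptic $L$ and regular data it always is \cite{FS}. Without noise, $V$ may develop kinks that no small change of the costs can remove. Degenerate noise is hard to avoid on a manifold: with $m\le\dim M$, as in \cite{GL}, $L$ can be elliptic only if $M$ is parallelizable. Degenerate problems can have kinks too, as one sees by adjoining an independent Brownian coordinate to a deterministic problem. It is then natural to expect these kinks to be as stable as deterministic ones. We show that they are not.

\begin{theorem}\label{T1}
Let Assumption \ref{ass} hold and let $\eps>0$. There exist $\phi\in C([0,T]\times M)$ and $\tilde h\in C^\infty(M)$, with $\|\phi\|+\|\tilde h-h\|\le\eps$, such that the value function $\tilde V$ of the system \eqref{sys} with the costs $f+\phi$ and $\tilde h$ belongs to $C^\infty([0,T]\times M)$ and is a classical solution of its HJB equation.
\end{theorem}

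Neither $b$ nor $\sigma_i$ is changed, and $\phi$ does not depend on the control. Since $\phi=-\partial_t\tilde V-L\tilde V-\mathbf H(t,x,D\tilde V)$, it is as regular as $\mathbf H$.

\begin{corollary}\label{C1}
In addition to Assumption \ref{ass}, suppose that $U$ is convex, $b$ is affine in $u$, $f$ is strongly convex in $u$ uniformly in $(t,x)$, and $\partial_uf$ is continuous and uniformly Lipschitz in $x$. Then the problem with the costs $f+\phi$ and $\tilde h$ of Theorem \ref{T1} has a continuous feedback law, Lipschitz in $x$, that is optimal for every initial pair $(t,x)$.
\end{corollary}

The following example shows that the condition on zeros cannot be dropped, and that the uniform norm cannot be replaced by the Lipschitz norm.

\begin{proposition}\label{P1}
Let $M=(\R/2\pi\mathbb Z)^2$, $T=\pi$, $U=[-1,1]$, $m=1$, and
$$b=u\,\partial_{x_1},\qquad\sigma_1=\gamma(x_2)\,\partial_{x_2},\qquad f=0,\qquad h=-\cos x_1,$$
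with $\gamma$ smooth. Suppose that the value function for the continuous costs $\phi(t,x)$ and $\tilde h$ is $C^{1,2}$.
\begin{itemize}
\item[(i)] If $\gamma(0)=0$, then $\|\tilde h-h\|+\pi\|\phi\|\ge1$.
\item[(ii)] If $\gamma\equiv1$, then $\Lip_{x_1}(\tilde h-h)+\frac\pi2\Lip_{x_1}\phi\ge1$.
\end{itemize}
\end{proposition}

We deduce Theorem \ref{T1} from a local theorem on semilinear equations, in which time may be one of the variables. As in \cite{GL}, subsolutions satisfy the equation with ``$\ge$''.

\begin{theorem}\label{T2}
Let $Z$ be a Riemannian manifold without boundary, let $\sigma_1,\dots,\sigma_m$ be smooth vector fields on $Z$ without a common zero, and let $L=\frac12\sum_i\sigma_i^2$. Let $H(z,r,p)$ be continuous, and concave in $p\in T_z^*Z$. Let $V$ be a locally Lipschitz viscosity solution of
$$LV+H(z,V,DV)=0$$
with $|DV|\le R_0$ a.e. Then, for every compact $S\subset Z$ and $\eps>0$, there is $w\in C^\infty(Z)$ such that
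$$|w-V|\le\eps,\qquad|Dw|\le R_0+\eps,\qquad|Lw+H(z,w,Dw)|\le\eps\qquad\text{on }S.$$
\end{theorem}

The equation need not be monotone in $V$, so the theorem covers Lipschitz solutions of ergodic problems. For discounted problems no Lipschitz bound on the solution is needed.

\begin{theorem}\label{T3}
Let Assumption \ref{ass} hold with $b$, $\sigma_i$ and $f$ independent of $t$. For every $c>0$, the set
$$\big\{Lw+\mathbf H(\cdot,Dw)-cw:\ w\in C^\infty(M)\big\}$$
is dense in $C(M)$.
\end{theorem}

In the language of semigroups, $C^\infty(M)$ is a core for the nonlinear generator.

Let us compare these statements with earlier work. Smooth \emph{subsolutions} near the value function exist by convexity, with no assumption on the rank of the noise; see Fleming and Vermes \cite{FV}, and Harvey, Lawson and Pli\'s \cite{HLP} for convex subequations on manifolds. Barles and Jakobsen \cite{BJ} construct approximate supersolutions that are minima of smooth functions, and Krylov \cite{Kr2} constructs $C^{1,1}$ sub- and supersolutions of uniformly elliptic Isaacs equations. Each of these approximations bounds the error on one side only. Density of partially regular solutions \cite{PPR} and near optimality of smooth policies \cite{PY} are known under ellipticity. Limits of classical solutions with uniformly convergent data are often called strong solutions, and they are used in verification theorems such as \cite{GR}. We know of no earlier result that provides them for equations as degenerate as those of Theorem \ref{T2}.

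Mollification and vanishing viscosity leave, in general, an error of order one near a kink. We remove the kinks by an iteration that rests on three facts.
\begin{enumerate}
\item Jump condition. At every point, the Hamiltonian has the same value at all exposed points of the superdifferential of the solution (Lemma \ref{RH}).
\item Moving the error. Add a small drift that oscillates in a noisy coordinate on many scales. Its local averages form a martingale with small range and, on most paths, large total variation. The jump condition holds at each scale, and this excludes large kinks on those paths. An error of order zero can therefore be moved away from the large kinks without enlarging them (Proposition \ref{reset}).
\item Shrinking the kinks. An error of order zero and of size $\eps$ shrinks the largest kink by an amount proportional to $\eps$ (Proposition \ref{shrink}). By the second fact, this can be repeated without the errors adding up.
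\end{enumerate}
The use of successively faster oscillations goes back to Nash \cite{Na}, and organizing them by a martingale is familiar from laminate constructions such as \cite{CFM}. The standard tools are credited where they occur.

\begin{remark}
We do not treat controlled noise, or Hamiltonians that are neither concave nor convex. The proof uses compactness and gives no explicit bound on the second derivatives of $\tilde V$.
\end{remark}

Section \ref{s2} contains the a priori estimates and the three facts above. The main results are proved in Section \ref{s3}.

\section{Some preliminary results}\label{s2}

In this section $N$ is a compact $d$-dimensional Riemannian manifold without boundary. We embed it isometrically in some $\R^{n_1}$ and regard its covectors as vectors of $\R^{n_1}$. The smooth fields $\sigma_1,\dots,\sigma_m$ on $N$ have no common zero, and $L=\frac12\sum_i\sigma_i^2$. We fix $c>0$, $R>0$ and $G\in C^\infty(T^*N)$ with
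\begin{equation}\label{G}
G_{pp}<0,\qquad|G_p|\le B,\qquad|\nabla_zG|\le C(1+|p|),
\end{equation}
where $\nabla_z$ is the derivative with $p$ kept parallel.

A \emph{perturbation} is a triple $\bP=(\beta,k,q)$, consisting of a smooth vector field $\beta$ and smooth functions $k\ge0$ and $q$. Its equation is
\begin{equation}\label{EP}
Lw+G(z,Dw)-cw+\beta w+q-kw=0\qquad\text{on }N,
\end{equation}
where $\beta w=Dw(\beta)$. Fix smooth fields $\sigma_{m+1},\dots,\sigma_{m'}$ that span $TN$. For $\mu\in[0,1]$ put $\sigma_i^\mu=\sigma_i$ if $i\le m$ and $\sigma_i^\mu=\mu\sigma_i$ if $i>m$, and let $L^\mu=\frac12\sum_i(\sigma_i^\mu)^2$.

We use the following standard facts \cite{CIL,GT}. For $\mu>0$, equation \eqref{EP} with $L^\mu$ in place of $L$ has a unique smooth solution $w^\mu$. It depends continuously in $C^1$ on $\bP$, and $\|w^\mu\|\le\|(G(\cdot,0)+q)/(c+k)\|$. Equation \eqref{EP} satisfies the comparison principle, and $w^\mu$ converges uniformly to its viscosity solution $w$ as $\mu\to0$.

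\begin{definition}
A perturbation is \emph{admissible} if $\limsup_{\mu\to0}\|Dw^\mu\|<R$.
\end{definition}

\subsection{A priori estimates}

\begin{lemma}\label{grad}
Let $v\in C^\infty(N)$, let $|Dv|$ attain a positive maximum at $z$, and let $e=\nabla v(z)/|\nabla v(z)|$. Then, at $z$,
$$e(L^\mu v)\le C|Dv|,\qquad e\big(G(\cdot,Dv)\big)\le|\nabla_zG(z,Dv)|,\qquad e(\beta v)\le\|D\beta\|\,|Dv|,$$
where $C$ depends only on $N$ and the fields $\sigma_i$.
\end{lemma}

\begin{proof}
Let $\Phi_s$ be the flow of $\sigma_i$. The function $s\mapsto Dv(d\Phi_se)-\|Dv\|\,|d\Phi_se|$ has a maximum at $s=0$. Differentiating twice gives $e(\sigma_i^2v)\le C\|Dv\|$. The other two bounds hold because the Hessian satisfies $D^2v(e,\cdot)=0$ at $z$.
\end{proof}

The next lemma is a Bernstein estimate. It uses lifted vector fields, as in derivative estimates for diffusions \cite{Kr1}, and the quartic penalization of \cite{IL}. No bound is required on the derivatives of $\cG$ in spatial directions outside $E$.

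\begin{lemma}\label{semi}
Let $E$ be a subspace of $\R^d$, and let $w$ be a smooth solution of
$$\sum_iD^2w(\tau_i,\tau_i)+\cG(z,w,Dw)=0$$
on a closed ball $\overline{B_\rho}$, with $\tau_i$ and $\cG$ smooth. Suppose that all partial derivatives of the vector fields $\tau_i$ take values in $E$, and that $\|w\|_{C^1},\|\tau_i\|_{C^2}\le\Lambda$. Suppose that, at the points $(z,w,Dw)$, we have $\cG_{pp}\le-\Lambda^{-1}I$, and that the first and second derivatives of $\cG$ with respect to $w$, $p$ and the directions of $E$ are bounded by $\Lambda$. Then
$$D^2w(e,e)\le C|e|^2\qquad\text{on }B_{\rho/2},\ \text{for }e\in E,$$
where $C$ depends only on $\Lambda$, $\rho$, $d$ and the number of fields.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $E$. Put $\Gamma^2=\sum_i|\Pi D^2w\,\tau_i|^2$ and $\chi=1-|z|^2/\rho^2$. For functions of $(z,e)\in B_\rho\times E$ define
$$\cL\Psi=\sum_iD^2_{(z,e)}\Psi(\hat\tau_i,\hat\tau_i)+\cG_p\cdot D_z\Psi,\qquad\hat\tau_i=(\tau_i,\partial_e\tau_i).$$
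Differentiating the equation once along $E$ gives $|\cL(\Pi Dw)|\le C(1+\Gamma)$. Hence
$$\cL\big(\chi^2|\Pi Dw|^2\big)\ge2\chi^2\Gamma^2-C\chi\Gamma-C\ge\chi^2\Gamma^2-C.$$
Let $Q=D^2w(e,e)$. Direct computation shows that
$$\partial_e^2\big[D^2w(\tau_i,\tau_i)\big]=D^2_{(z,e)}Q(\hat\tau_i,\hat\tau_i)+2D^2w(\partial_e^2\tau_i,\tau_i).$$
We differentiate the equation twice along $e$ and use $|Q|\le|e||Dw_e|$, where $w_e=\partial_ew$. This gives
$$\cL Q\ge(2\Lambda)^{-1}|Dw_e|^2-C|e|^2(1+\Gamma).$$
Finally, $\varpi=|e|^4/\chi^4$ satisfies $|\cL\varpi|\le C\varpi/\chi^2$.

If the supremum of $\Psi=Q+\chi^2|\Pi Dw|^2-\varpi$ is positive, it is attained in $B_\rho\times E$. At that point, differentiation along the ray through $e$ gives $Q=2\varpi$. Therefore $|Dw_e|^2\ge4\varpi^{3/2}/\chi^2$. Since $\cL\Psi\le0$ and $C|e|^2\Gamma-\chi^2\Gamma^2\le C'\varpi$, we get $\varpi^{3/2}\le C(1+\varpi)$. Thus $\sup\Psi\le C$. Taking $|e|=1$ and $z\in B_{\rho/2}$ completes the proof.
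\end{proof}

Let $\bP$ be admissible. By Lemma \ref{semi} with $E=\R^d$, the functions $w^\mu$ are uniformly semiconcave for small $\mu$. We recall some consequences \cite[Chapter 3]{CS}. The limit $w$ is semiconcave, and $Dw^\mu\to Dw$ wherever $w$ is differentiable. In particular, \eqref{EP} holds in the sense of distributions. The superdifferential $K(z)=D^+w(z)$ is the convex hull of the limits of $Dw$ at $z$. It has closed graph, and the directional derivative of $w$ is $e\mapsto\min_{p\in K(z)}p(e)$. Moreover, $\max_z\max_{K(z)}|p|<R$.

We define the \emph{amplitude} and the \emph{error} of $\bP$ by
$$\am(z)=\operatorname{diam}K(z),\qquad\cE(z)=q(z)-k(z)w(z).$$
The first is upper semicontinuous and at most $2R$, and the second is continuous. Objects attached to $\bP'$ or $\bP_j$ carry the same prime or index.

Choose a finite atlas, a partition of unity $\{\chi_\alpha\}$ subordinate to it, and an even nonnegative mollifier $\varrho_\nu$ of radius $\nu$. Let $S_\nu\varphi=\sum_\alpha\chi_\alpha\,(\varrho_\nu*\varphi)$, each convolution being taken in its own chart.

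\begin{lemma}\label{moll}
Let $\bP$ be admissible, and let $z_\nu\to z$ as $\nu\to0$. Then
\begin{itemize}
\item[(i)] all limit points of $DS_\nu w(z_\nu)$ lie in $K(z)$, and $|D^2S_\nu w|\le C_NR/\nu$;
\item[(ii)] $\limsup\nu^{-1}|S_\nu w-w|(z_\nu)\le C_N\,\am(z)$;
\item[(iii)] $\limsup|LS_\nu w-S_\nu Lw|(z_\nu)\le C_N\,\am(z)$.
\end{itemize}
The constant $C_N$ depends only on $N$, $L$ and the choices just made.
\end{lemma}

\begin{proof}
Part (i) follows from the closed graph property and the formula
$$DS_\nu w=\sum_\alpha\chi_\alpha\,(\varrho_\nu*Dw)+\sum_\alpha(\varrho_\nu*w-w)\,D\chi_\alpha.$$
For any $\delta>0$, we can write $w$ near $z$ as a smooth function plus a function $\varphi$ with $|\varphi|+|D\varphi|\le\am(z)+\delta$. The smooth part contributes zero to the limits in (ii) and (iii), and (ii) follows. For (iii), write $L=a^{ij}\partial_{ij}+a^j\partial_j$ in a chart. Then $L(\varrho_\nu*\varphi)-\varrho_\nu*L\varphi$ at a point $x$ equals
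$$\int\Big\{\big(a^{ij}(x)-a^{ij}(x')\big)\partial_i\varrho_\nu(x-x')+\big(\partial_ia^{ij}(x')+a^j(x)-a^j(x')\big)\varrho_\nu(x-x')\Big\}\partial_j\varphi(x')\,dx'.$$
This is bounded by $C(\am(z)+\delta)$, and so are the terms containing derivatives of $\chi_\alpha$.
\end{proof}

\subsection{A jump condition at singular points}

\begin{lemma}\label{RH}
Let $\bP$ be admissible, let $z\in N$, and put $\cH(p)=G(z,p)+p(\beta(z))$. Then $K(z)$ is the convex hull of the points at which $\cH$ attains its minimum over $K(z)$.
\end{lemma}

\begin{proof}
The function $\cH$ is concave, and a compact convex set is the closed convex hull of its exposed points. So it suffices to show that $\cH$ has the same value at all exposed points of $K(z)$.

\textbf{Step 1: Blow-up.} Choose coordinates $(y,x)\in\R^{d_1}\times\R^{d-d_1}$ centered at $z$ such that the vectors $\sigma_i(0)$ span the $y$-space. The terms $(\sigma_i^\mu)^2w^\mu$ are bounded above and their sum is bounded, so each is bounded. Hence $w$ is $C^{1,1}$ along the integral curve $s\mapsto s\sigma_i(0)+O(s^2)$ of $\sigma_i$. It follows that all elements of $K(z)$ have the same $y$-component.

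Fix $\bar p\in K(z)$, regard $K'=K(z)-\bar p$ as a subset of $\R^{d-d_1}$, and put $\tilde w=w-w(0)-\bar p\cdot(y,x)$. Then $|\tilde w(s\sigma_i(0))|\le Cs^2$. Every $y$ is a convex combination of the vectors $\pm C|y|\sigma_i(0)$, so semiconcavity gives $|\tilde w(y,0)|\le C|y|^2$. Thus the functions $r^{-2}\tilde w(ry,r^2x)$ are locally bounded and uniformly semiconcave. Along a sequence $r\to0$ they converge locally uniformly to a semiconcave function $\omega$ on $\R^d$.

The rescaled fields $\big(\sigma_i^y,r^{-1}\sigma_i^x\big)(ry,r^2x)$ converge smoothly to $\hat\sigma_i=\big(\sigma_i^y(0),D_y\sigma_i^x(0)\,y\big)$. With $\hat L=\frac12\sum_i\hat\sigma_i^2$, stability of viscosity solutions gives
\begin{equation}\label{lim}
\hat L\omega+\hat\cH(D_x\omega)=0,\qquad\hat\cH(p)=\cH(\bar p+p)+\text{const}.
\end{equation}
This equation is invariant under translations in $x$. For $n\in\R^{d-d_1}$, write $\omega^n(y,x)=\omega(y,x+n)$ and $\ell(n)=\min_{p\in K'}p\cdot n$. The closed graph property and the formula for directional derivatives give
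\begin{equation}\label{cone}
\omega^n-\omega\ge\ell(n)\quad\text{on }\R^d,\qquad\omega(0,n)=\ell(n).
\end{equation}

The coefficients $\hat\sigma_i$ are Lipschitz, so the usual doubling of variables \cite[Theorem 3.2 and Example 3.6]{CIL} applies to \eqref{lim}. It shows that, if $\psi$ is smooth and $\omega^n-\omega^{n'}-\psi$ has a local minimum at $\zeta$, then
\begin{equation}\label{diff}
\hat L\psi(\zeta)+\hat\cH(p_1)-\hat\cH(p_2)\le0,\qquad p_1-p_2=D_x\psi(\zeta).
\end{equation}
Here $p_1$ and $p_2$ are the $x$-components of some elements of $D^+\omega^n(\zeta)$ and $D^+\omega^{n'}(\zeta)$.

\textbf{Step 2: Propagation.} The function $v=\omega^n-\omega-\ell(n)$ is nonnegative and vanishes at $0$. By \eqref{diff}, it is a viscosity supersolution of $\hat Lv-C|Dv|\le0$.

Suppose that a closed ball with center $\zeta_1$ meets $\{v=0\}$ only at a boundary point $\zeta_0$, and that $\hat\sigma_i(\zeta_0)\cdot(\zeta_0-\zeta_1)\ne0$ for some $i$. For large $\Lambda$, Hopf's barrier $\psi=e^{-\Lambda|\zeta-\zeta_1|^2}-e^{-\Lambda|\zeta_0-\zeta_1|^2}$ satisfies $\hat L\psi>C|D\psi|$ on a small ball around $\zeta_0$. For small $\delta>0$, the function $v-\delta\psi$ is positive on the boundary of that ball and vanishes at $\zeta_0$. It therefore has an interior minimum, which is a contradiction.

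So every $\hat\sigma_i$ is orthogonal to all exterior normals of the closed set $\{v=0\}$. By Bony's theorem \cite{Bo}, this set is invariant under the flows of the $\hat\sigma_i$. Hence $v=0$ on the orbit $\mathcal O$ of $0$ under these flows, for every $n$.

\textbf{Step 3: Comparison along the orbit.} The orbit is an immersed submanifold to which the $\hat\sigma_i$ are tangent \cite{Su}. Take a small embedded piece of $\mathcal O$ through $0$, and let $F$ be the sum of the squares of local defining functions of this piece. Tangency gives $|\hat LF|\le CF$ near $0$.

Let $p$ and $p'$ be exposed points of $K'$. Then $p=D\ell(n)$ and $p'=D\ell(n')$ at some differentiability points $n,n'$ of $\ell$. By Step 2, $\omega^n-\omega^{n'}$ is constant on $\{F=0\}$. Let $\zeta_\Lambda$ minimize $\omega^n-\omega^{n'}+\Lambda F+|\zeta|^4$ over a small closed ball around $0$. As $\Lambda\to\infty$, we have $\zeta_\Lambda\to0$ and $\Lambda F(\zeta_\Lambda)\to0$.

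Apply \eqref{diff} with $\psi=-\Lambda F-|\zeta|^4$. Then $\hat L\psi(\zeta_\Lambda)\to0$. By \eqref{cone} and the closed graph property, $p_1\to p$ and $p_2\to p'$. Thus $\hat\cH(p)\le\hat\cH(p')$, and equality follows by symmetry.
\end{proof}

\subsection{Moving the error away from the singular points}

For admissible perturbations, we write $\bP'\prec_\gamma\bP$ if $\|w'-w\|\le\gamma$ and, for every $z$, there is $z'$ with $|z-z'|\le\gamma$ such that $K'(z)$ lies in the closed $\gamma$-neighborhood of $K(z')$.

A \emph{noisy chart} is an open set $O\subset N$ with coordinates $(x,y)\in\R^{d-1}\times\R$ such that $\sum_{i\le m}(\sigma_iy)^2>0$ on $O$. Such charts cover $N$, because the $\sigma_i$ have no common zero.

\begin{lemma}\label{osc}
Let $\bP$ be admissible and let $O$ be a noisy chart. Let $\tilde\bP(z,s)=(\tilde\beta,\tilde k,\tilde q)(z,s)$ be smooth, $2\pi$-periodic with mean zero in $s$, and zero for $z$ outside a compact subset of $O$. Assume $k+\tilde k\ge0$, and let $\gamma>0$. Then, for all small $r>0$, the perturbation $\bP_r=\bP+\tilde\bP(z,y/r)$ is admissible and $\bP_r\prec_\gamma\bP$.
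\end{lemma}

\begin{proof}
For $\theta\in[0,1]$ and $\mu>0$, let $w_{r,\theta}^\mu$ be the smooth solution for $\bP+\theta\tilde\bP(z,y/r)$. We first prove the following claim.

\emph{Let $w_j=w^{\mu_j}_{r_j,\theta_j}$, with $r_j,\mu_j\to0$ and $\|Dw_j\|\le R$. Then $w_j\to w$ uniformly. If $z_j\to z$ and $Dw_j(z_j)\to p$, then $p\in K(z)$.}

\textbf{Step 1: Uniform convergence.} The $w_j$ are bounded and equi-Lipschitz. We use perturbed test functions \cite{Ev}. Given a smooth $\varphi$, let $\Psi(z,s)$ be the periodic solution with mean zero of
$$\tfrac12\sum_{i\le m}(\sigma_iy)^2\,\partial_s^2\Psi=-\big(\tilde\beta\varphi+\tilde q-\tilde k\varphi\big).$$
The functions $\varphi+\theta_jr_j^2\Psi(z,y/r_j)$ are bounded in $C^2$ and converge to $\varphi$ in $C^1$. Inserting them in the equation of $w_j$ gives the left side of \eqref{EP} evaluated at $\varphi$, up to a uniform $o(1)$. Hence every limit of the $w_j$ is a viscosity solution of \eqref{EP}, and so equals $w$.

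\textbf{Step 2: Convergence of gradients.} If $z\notin O$, then $\tilde\bP=0$ near $z$. The $w_j$ are then uniformly semiconcave near $z$ by Lemma \ref{semi}, and $p\in K(z)$. If $z\in O$, put
$$\alpha=\sum_i(\sigma_i^\mu y)^2,\qquad\xi^\mu=\alpha^{-1}\sum_i(\sigma_i^\mu y)\,\sigma_i^\mu,\qquad\tau_i=\alpha^{-1/2}\big(\sigma_i^\mu-(\sigma_i^\mu y)\,\xi^\mu\big).$$
These fields satisfy
$$\xi^\mu y=1,\qquad\tau_iy=0,\qquad\alpha^{-1}\sum_i\sigma_i^\mu\otimes\sigma_i^\mu=\xi^\mu\otimes\xi^\mu+\sum_i\tau_i\otimes\tau_i.$$
Multiply the equation by $2/\alpha$, and let $E$ be the $x$-space. The $y$-components of $\xi^\mu$ and $\tau_i$ are constant, and derivatives along $E$ do not act on $y/r$. So Lemma \ref{semi} gives $D_x^2w_j\le C$ near $z$, uniformly in $j$. The equation then gives $(\xi^{\mu_j})^2w_j\ge-C$.

In the limit, $p|_E$ is a supergradient of the restriction of $w$ to the slice $\{y=y(z)\}$. Likewise, $p(\xi^0)$ is a subgradient of $w$ along the integral curve of $\xi^0$ through $z$. By the formula for directional derivatives, some $p'\in K(z)$ agrees with $p$ on $E$. The number $p'(\xi^0)$ is a supergradient along the same curve, so it equals $p(\xi^0)$. Hence $p=p'$, and the claim is proved.

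\textbf{Step 3: Admissibility.} Choose $R'$ with $\limsup_{\mu\to0}\|Dw^\mu\|<R'<R$. By the claim, for all small $r,\mu$ and all $\theta$, the bound $\|Dw^\mu_{r,\theta}\|\le R$ implies $\|Dw^\mu_{r,\theta}\|\le R'$. The latter holds at $\theta=0$. By continuity in $\theta$ it holds at $\theta=1$, so $\bP_r$ is admissible.

The set $K_r(z)$ lies in the convex hull of the limits of $Dw^\mu_{r,1}(z')$ as $(\mu,z')\to(0,z)$. Now let $r\to0$ and $z_r\to z$. The claim and a diagonal argument show that $w_r\to w$ uniformly, and that all limit points of $K_r(z_r)$ lie in $K(z)$. Since $N$ is compact, $\bP_r\prec_\gamma\bP$ for small $r$.
\end{proof}

For $1\le l\le n_1$, let $\zeta_l$ be the tangential part of the $l$-th coordinate vector of $\R^{n_1}$. Then $|\zeta_l|\le1$, and $p(\zeta_l)$ is the $l$-th coordinate of $p$. Let $\am^l(z)$ be the oscillation of this coordinate over $K(z)$, so that $\am\le\sqrt{n_1}\max_l\am^l$. The next lemma is the main point of the argument.

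\begin{lemma}\label{mart}
Let $\bP$ be admissible, let $S$ be a compact subset of a noisy chart $O$, and let $1\le l\le n_1$ and $\delta>0$. There is an admissible $\bP'\prec_\delta\bP$ such that $|\beta'-\beta|\le\delta$ and $|\cE'|\le|\cE|+\delta$ on $N$, and
\begin{equation}\label{zero}
\cE'(z)=0\quad\text{whenever } z\in S\text{ and }(\am')^l(z)\ge\delta.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: A martingale.} Put $\Lambda=4R(B+\|\beta\|)/\delta$. Choose a smooth $\vartheta:\R\to[0,1]$ that equals $1$ on $[-\delta/4,\delta/4]$ and vanishes outside $[-\delta/2,\delta/2]$. For a large integer $J$, define functions of $s\in(\R/2\pi\mathbb Z)^J$ by
$$Y_0=0,\qquad Y_j=Y_{j-1}+\frac{2\Lambda}J\,\vartheta(Y_{j-1})\cos s_j.$$
Under the uniform measure, $(Y_j)$ is a martingale with $|Y_j|\le\delta$ and $\mathbb EY_J^2\le4\Lambda^2/J$. By Doob's inequality, $\max_j|Y_j|\le\delta/4$ with probability tending to one as $J\to\infty$. On that event the total variation of $(Y_j)$ is $\frac{2\Lambda}J\sum_j|\cos s_j|$, and this sum tends to $4\Lambda/\pi$ in probability. Hence the probability of the open set
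$$\mathcal W=\Big\{s:\ \sum_{j=1}^J|Y_j-Y_{j-1}|>\Lambda\Big\}$$
tends to one.

We can therefore fix $J$ and a smooth function $\Theta(s)\ge0$ with
$$\operatorname{supp}\Theta\subset\mathcal W,\qquad\mathbb E\Theta=1,\qquad(\|\Theta\|-1)\,\|\cE\|\le\delta/2.$$
Let $\Theta_j=\mathbb E(\Theta\mid s_1,\dots,s_j)$, so that $\Theta_0=1$ and $\Theta_J=\Theta$.

\textbf{Step 2: The perturbations.} Choose $\chi\in C_c^\infty(O;[0,1])$ equal to $1$ on $S$. Define
$$\bP_j=\big(\beta+\chi Y_j\zeta_l,\ (1-\chi+\chi\Theta_j)k,\ (1-\chi+\chi\Theta_j)q\big),\qquad\text{evaluated at }s_i=y/r_i.$$
Then $\bP_0=\bP$. Once $r_1,\dots,r_{j-1}$ are fixed, the increment $\bP_j-\bP_{j-1}$ has mean zero in $s_j$. Given $\gamma>0$, Lemma \ref{osc} lets us choose $r_1,\dots,r_J$ successively so that each $\bP_j$ is admissible and
\begin{equation}\label{chain}
\bP_j\prec_{\gamma_j}\bP_{j-1},\qquad\gamma_j=\gamma\min(1,r_1,\dots,r_{j-1}).
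\end{equation}
Put $\bP'=\bP_J$. Then $\bP'\prec_{J\gamma}\bP$ and $\cE'=(1-\chi+\chi\Theta)(q-kw')$. So, for small $\gamma$, all the assertions other than \eqref{zero} hold.

\textbf{Step 3: Nested superdifferentials.} Suppose that, along a sequence $\gamma\to0$, \eqref{zero} fails at a point $z_J\in S$. Then $s=(y(z_J)/r_i)_{i\le J}$ lies in $\operatorname{supp}\Theta$. By \eqref{chain}, there are points $z_{J-1},\dots,z_0$ such that $|z_j-z_{j-1}|\le\gamma_j$ and $K_j(z_j)$ lies in the $\gamma_j$-neighborhood of $K_{j-1}(z_{j-1})$. The choice of $\gamma_j$ ensures that $|y(z_j)-y(z_J)|/r_i\to0$ for $i\le j$.

Pass to a subsequence along which $z_J\to\bar z$, $s\to\bar s\in\mathcal W$, and $K_j(z_j)\to\bar K_j$ in the Hausdorff distance. Then
$$\bar K_0\supset\bar K_1\supset\dots\supset\bar K_J,$$
and there are $p^+,p^-\in\bar K_J$ with $(p^+-p^-)(\zeta_l(\bar z))\ge\delta$. The Hamiltonian of Lemma \ref{RH} for $\bP_j$ at $z_j$ converges to
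$$\cH_j(p)=G(\bar z,p)+p(\beta(\bar z))+Y_j(\bar s)\,p(\zeta_l(\bar z)).$$
Put $\Delta_j=\cH_j-\min_{\bar K_j}\cH_j$. By Carath\'eodory's theorem, the conclusion of Lemma \ref{RH} passes to the limit. Thus $\bar K_j$ is the convex hull of $\bar K_j\cap\{\Delta_j=0\}$.

\textbf{Step 4: Bounding the variation.} The function $\Delta_{j-1}-\Delta_j$ is affine. It is nonnegative on $\bar K_j\cap\{\Delta_j=0\}$, because $\bar K_j\subset\bar K_{j-1}$. Hence it is nonnegative on all of $\bar K_j$, and
\begin{align*}
\delta\,|Y_j(\bar s)-Y_{j-1}(\bar s)|&\le\big|(\Delta_{j-1}-\Delta_j)(p^+)-(\Delta_{j-1}-\Delta_j)(p^-)\big|\\
&\le(\Delta_{j-1}-\Delta_j)(p^+)+(\Delta_{j-1}-\Delta_j)(p^-).
\end{align*}
Summing over $j$ and using $\bar s\in\mathcal W$, we obtain
$$\delta\Lambda<\Delta_0(p^+)+\Delta_0(p^-)\le4R(B+\|\beta\|)=\delta\Lambda.$$
This contradiction proves \eqref{zero} for small $\gamma$.
\end{proof}

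\begin{proposition}\label{reset}
For every admissible $\bP$ and every $\delta>0$, there is an admissible $\bP'$ such that
$$\|\beta'\|\le\|\beta\|+\delta,\qquad\|\cE'\|\le\|\cE\|+\delta,\qquad\|\am'\|\le\|\am\|+\delta,\qquad\min(\am',|\cE'|)\le\delta\ \text{ on }N.$$
\end{proposition}

\begin{proof}
Cover $N$ by finitely many compact subsets $S$ of noisy charts. Apply Lemma \ref{mart} to each pair $(S,l)$ in turn, with parameters whose sum is less than $\delta/(2\sqrt{n_1})$. This gives the first three bounds. After the pair $(S,l)$ has been treated,
$$\min(\am^l,|\cE|)<\delta/\sqrt{n_1}\quad\text{on }S.$$
This strict inequality survives each later application, provided its parameter is small enough. Otherwise, let the parameter tend to zero and take a limit point of the points where it fails. The closed graph property of $K$ and the continuity of $\cE$ would then show that it already failed at that point. The last bound follows.
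\end{proof}

\subsection{Reduction of the amplitude}

\begin{proposition}\label{shrink}
There are $c_0,C_0>0$, depending only on $C_N$, $B$ and $R$, with the following property. Let $\bP$ be admissible with $\|\beta\|\le1$, and let $\eps\in(0,1]$ and $\delta>0$. Then there is an admissible $\bP'$ with $\beta'=\beta$ and
$$\|\am'\|\le\|\am\|-c_0\eps\|\am\|^2+\delta,\qquad\|\cE'\|\le\max_N\big(|\cE|+C_0\eps\,\am\big)+\delta.$$
\end{proposition}

\begin{proof}
Put $\lambda=\eps/\nu$ and $\bP'=(\beta,\,k+\lambda,\,q+\lambda S_\nu w)$, where $\nu$ is small. Let $v$ be the smooth solution for $\bP'$ with parameter $\mu>0$. It is bounded uniformly in $\nu$ and $\mu$, and the constants $C$ below do not depend on these two parameters.

\textbf{Step 1: Admissibility and the error.} By Lemma \ref{grad},
$$\lambda\|Dv\|\le\lambda\|DS_\nu w\|+C(1+\|Dv\|).$$
In view of Lemma \ref{moll}(i), $\bP'$ is admissible for small $\nu$, and $\|Dv\|<R$.

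Let $C_0=4C_N$. Choose a smooth $\psi>\am$ with $|\cE|+C_0\eps\psi\le\max_N(|\cE|+C_0\eps\am)+\delta$. Lemma \ref{moll}(ii) gives $|S_\nu w-w|\le C_N\nu\psi$ for small $\nu$. When $w+2C_N\nu\psi$ is inserted in the equation of $\bP'$, the new term is at most $-\eps C_N\psi$ and all other changes are $O(\nu)$. So this function is a supersolution for small $\nu$. In the same way, $w-2C_N\nu\psi$ is a subsolution. Thus $|w'-w|\le2C_N\nu\psi$, and
$$|\cE'-\cE|\le k|w'-w|+\lambda|S_\nu w-w'|\le C_0\eps\psi.$$
This proves the bound on $\|\cE'\|$.

\textbf{Step 2: Differential inequalities for the gradient.} Fix $A\in(\|\am\|,3R]$, a point $\bar z\in N$, normal coordinates centered at $\bar z$, and a unit vector $e$. Put $g_\nu=\partial_eS_\nu w$. By Lemma \ref{moll}(i), there is a closed coordinate ball $\mathcal B$ around $\bar z$ on which, for small $\nu$,
$$|g_\nu(z)-g_\nu(z')|\le\min\big(A,\ C_1|z-z'|/\nu\big),\qquad C_1=2C_NR.$$
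Let $\cL=L^\mu+\eta$, where $\eta=G_p(\cdot,Dv)+\beta$. After shrinking $\mathcal B$, the coordinate norm of $\eta$ is at most $C_2=2(B+1)$.

Let $\Gamma^2=\sum_i|D^2v\,\sigma_i^\mu|^2$, computed in coordinates. Differentiating the equation gives
$$\cL\,\partial_jv=\lambda(\partial_jv-\partial_jS_\nu w)+O(1+\Gamma),\qquad\cL|Dv|^2\ge\Gamma^2-C(\lambda+\Gamma).$$
Consequently, the functions $v^\pm=\partial_ev\pm\lambda^{-1/2}|Dv|^2$ satisfy
\begin{equation}\label{vpm}
\pm\big[\cL v^\pm-\lambda(v^\pm-g_\nu)\big]\ge-C\lambda^{1/2}.
\end{equation}

\textbf{Step 3: Doubling.} Put
$$c_0=\min\Big(\frac1{32C_1C_2},\frac1{12R}\Big),\qquad\theta=c_0\eps A^2,\qquad\rho=\frac{A\nu}{2C_1}.$$
Choose a smooth $\kappa:\R^d\to[0,1]$ with $\kappa(0)=0$, $|D\kappa|\le2$, and $\kappa=1$ outside the open unit ball. On $\mathcal B\times\mathcal B$ consider
$$\Phi(z,z')=v^+(z)-v^-(z')-\theta\kappa\Big(\frac{z-z'}\rho\Big)-\Lambda\big(|z|^2+|z'|^2\big).$$
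Here $\Lambda$ is independent of $\nu$ and $\mu$, and so large that $\Phi<0$ on the boundary. At a positive maximum of $\Phi$, apply the degenerate elliptic operator
$$\frac12\sum_i\big(\sigma_i^\mu(z)\cdot D_z+\sigma_i^\mu(z')\cdot D_{z'}\big)^2+\eta(z)\cdot D_z+\eta(z')\cdot D_{z'}.$$
Its value on $\kappa((z-z')/\rho)$ is zero if $|z-z'|\ge\rho$. Otherwise it is bounded by $C+4C_2/\rho$, because $|\sigma_i^\mu(z)-\sigma_i^\mu(z')|\le C\rho$.

In the first case, \eqref{vpm} gives $\Phi\le A-\theta+C\lambda^{-1/2}$. In the second case it gives
$$\Phi\le\frac A2+\frac{4C_2\theta}{\lambda\rho}+C\lambda^{-1/2}\le\frac{3A}4+C\lambda^{-1/2}\le A-\theta+C\lambda^{-1/2}.$$
So this bound holds on all of $\mathcal B\times\mathcal B$. Let $\mu\to0$ at differentiability points $z,z'$ of $w'$, and then let both tend to an interior point $z_0$ of $\mathcal B$. We obtain
$$(p-p')\cdot e\le A-\theta+C\lambda^{-1/2}+2\Lambda|z_0|^2\qquad\text{for }p,p'\in K'(z_0).$$
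Since $\bar z$ and $e$ are arbitrary, compactness yields $\limsup_{\nu\to0}\|\am'\|\le A-c_0\eps A^2$. Finally, let $A$ decrease to $\|\am\|$.
\end{proof}

\section{Proofs of the main results}\label{s3}

We begin by combining the two propositions.

\begin{proposition}\label{core}
In the setting of Section \ref{s2}, suppose that the zero perturbation is admissible. Then, for every $\delta_0>0$, there is $v\in C^\infty(N)$ with $\|Dv\|<R$ and
$$\|Lv+G(\cdot,Dv)-cv\|\le\delta_0.$$
\end{proposition}

\begin{proof}
Let $\eps\in(0,1]$. Fix an integer $J>4R/(c_0\eps^3)$, and then $\delta>0$ with $4\delta\le c_0\eps^3$ and $(C_0+2)J\delta\le\eps$. Start from $\bP_0=0$. For $j<J$, obtain $\bP_{j+1}$ from $\bP_j$ by applying Proposition \ref{shrink} and then Proposition \ref{reset}.

At every stage, $\|\beta_j\|\le j\delta\le\eps$ and $\min(\am_j,|\cE_j|)\le\delta$. The latter gives
$$|\cE_j|+C_0\eps\,\am_j\le\max\big(\|\cE_j\|+C_0\delta,\ \delta+2C_0R\eps\big).$$
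Therefore
\begin{align*}
\|\cE_{j+1}\|&\le\max\big(\|\cE_j\|,\,2C_0R\eps\big)+(C_0+2)\delta,\\
\|\am_{j+1}\|&\le\|\am_j\|-c_0\eps\|\am_j\|^2+2\delta.
\end{align*}
It follows that $\|\cE_j\|\le(2C_0R+1)\eps$ for all $j\le J$. As long as $\|\am_j\|>\eps$, this quantity drops by at least $c_0\eps^3/2$ at each stage. Hence $\|\am_j\|\le\eps$ for some $j\le J$.

For this $j$, we have $Lw_j=cw_j-G(\cdot,Dw_j)+O(\eps)$ in the sense of distributions. Put $v=S_\nu w_j$. By Lemma \ref{moll} and the bound $|G_p|\le B$, we get $\|Dv\|<R$ and $\|Lv+G(\cdot,Dv)-cv\|\le C\eps$ for small $\nu$. The constant $C$ does not depend on $\eps$, which completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
Since $H$ is uniformly continuous on compact sets, we may replace $H(z,r,p)$ by $H(z,V(z),p)$.

\textbf{Step 1: Passage to a compact manifold.} Let $S_1$ be a compact neighborhood of $S$. Let $N$ be the double of a smooth compact domain that contains $S_1$ in its interior, with a metric that agrees with the given one near $S_1$. Extend $V$, $H$ and the $\sigma_i$ to $N$ by means of a cutoff function equal to $1$ near $S_1$. Add finitely many fields that vanish near $S_1$, so that there is no common zero on $N$. After enlarging the metric away from $S_1$, we may assume that $|DV|\le R_0+\eps/4$ on $N$. We will use the equation for $V$ only in the interior of $S_1$.

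Put $R=R_0+\eps$, and let $\delta>0$. For each $(z_0,p_0)$ with $|p_0|\le R$, concavity provides a smooth function on $T^*N$ that is affine in $p$, exceeds $H$ on $\{|p|\le R\}$, and is less than $H+\delta/2$ at $(z_0,p_0)$. To obtain it, extend a supporting affine function of $H(z_0,\cdot)$ and add a suitable function of $z$. By compactness, the minimum of finitely many such functions $\ell_j$ is within $\delta/2$ of $H$ on $\{|p|\le R\}$. For small $\tau>0$, the function
$$G_0=-\tau\log\sum_je^{-\ell_j/\tau}-\tau\sqrt{1+|p|^2}$$
satisfies \eqref{G}, and $|G_0-H|\le\delta$ on $\{|p|\le R\}$.

\textbf{Step 2: A smooth approximate solution.} For large $c$, choose a smooth $V_c$ with $\|V_c-V\|\le\delta/c$ and $\|DV_c\|\le R_0+\eps/2$. Put $G=G_0+cV_c$. By Lemma \ref{grad}, the solutions for the zero perturbation satisfy
$$c\|Dw^\mu\|\le c\|DV_c\|+C(1+\|Dw^\mu\|),$$
with $C$ independent of $c$ and $\mu$. So the zero perturbation is admissible for large $c$. Proposition \ref{core} gives a smooth $w$ with $\|Dw\|<R$ and
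\begin{equation}\label{app}
|Lw+G_0(z,Dw)-c(w-V)|\le2\delta\quad\text{on }N.
\end{equation}

\textbf{Step 3: The term $c(w-V)$ is small on $S$.} Evaluating \eqref{app} at the extrema of $w$ shows that $\|w-V\|\le2\|V\|+1$ for large $c$. Fix a smooth $\psi$ with $\psi=0$ on $S$ and $\psi^4\ge2\|V\|+1$ outside the interior of $S_1$. Note that $|L\psi^4|+|D\psi^4|\le C\psi^2$.

A positive maximum of $V-w-\psi^4$ lies in the interior of $S_1$, and $|D(w+\psi^4)|\le R$ at that point. The subsolution inequality for $V$ and \eqref{app} give $0\le c(w-V)+C\psi^2+3\delta$ there. Hence, for large $c$,
$$c(V-w-\psi^4)\le3\delta+C\psi^2-c\psi^4\le3\delta+C^2/c\le4\delta.$$
The supersolution inequality gives the same bound for $c(w-V-\psi^4)$. Thus $c|w-V|\le4\delta$ on $S$, and \eqref{app} yields $|Lw+H(z,Dw)|\le7\delta$ on $S$. It remains to take $\delta$ small and to extend $w$ from a neighborhood of $S$ to $Z$.
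\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
We use the standard estimates for value functions and their characterization as unique viscosity solutions. See \cite{GL}, or apply \cite[Chapter 4]{YZ} after embedding $M$ in a Euclidean space.

Let $\delta\in(0,1)$. Extend the data to times in $[-\tau,T+\tau]$ so that Assumption \ref{ass} still holds; this is possible for small $\tau>0$. Choose a Lipschitz $f_1$ and a smooth $h_1$ within $\delta$ of $f$ and $h$. Let $b_1$ be a mollification of $b$ in time. Let $V_1$ and $\mathbf H_1$ be the value function and the Hamiltonian for $b_1$, $f_1$ and $h_1$, with horizon $T+\tau$. Then
$$\Lip_xV_1\le R_1,\qquad\|V_1(t,\cdot)-h_1\|\le R_1(T+\tau-t),$$
where $R_1$ depends neither on $\tau$ nor on the mollification. Fix these so that $R_1\tau\le\delta$ and $(R_1+2)\|b_1-b\|\le\delta$.

A shift of time by $s$ changes the coefficients and the terminal value of this problem by $O(s)$. By continuous dependence, $V_1$ is therefore Lipschitz in $t$ as well. Give $Z=(-\tau,T+\tau)\times M$ the metric $\Lambda\,dt^2+g$, with $\Lambda$ so large that the full differential of $V_1$ has norm at most $R_1+1$. Apply Theorem \ref{T2} with the concave Hamiltonian $p_t+\mathbf H_1(t,x,p_x)$ and $S=[0,T]\times M$. We obtain a smooth $w$ such that, on $S$,
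$$|w-V_1|\le\delta,\qquad|D_xw|\le R_1+2,\qquad|\partial_tw+Lw+\mathbf H_1(t,x,D_xw)|\le\delta.$$

Define $\phi=-\partial_tw-Lw-\mathbf H(t,x,D_xw)$ and $\tilde h=w(T,\cdot)$. Then $\|\phi\|\le3\delta$ and $\|\tilde h-h\|\le3\delta$. By construction, $w$ is a classical solution of the HJB equation for the costs $f+\phi$ and $\tilde h$. By uniqueness, $w=\tilde V$. Taking $\delta\le\eps/6$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{C1}}]
The function $u\mapsto D\tilde V(t,x)(b(t,x,u))+f(t,x,u)$ is strongly convex on $U$. Its derivative along $U$ is continuous, and Lipschitz in $x$. By the variational inequality for the minimizer, the unique minimizer $\alpha(t,x)$ is continuous, and Lipschitz in $x$. The closed-loop equation therefore has a unique strong solution. It\^o's formula shows that the corresponding cost is $\tilde V(t,x)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T3}}]
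Write $\mathcal Aw=Lw+\mathbf H(\cdot,Dw)$. Choose $c_1>c$ so large that the value function with discount rate $c_1$ is Lipschitz for every Lipschitz running cost. Let $\psi\in C(M)$ and $\delta>0$. Approximating $f+\psi$ uniformly by a Lipschitz cost and applying Theorem \ref{T2}, we find a smooth $w$ with $\|\mathcal Aw-c_1w+\psi\|\le\delta$.

Starting from $w_0=0$, we can thus choose smooth functions $w_j$ with
$$\|\mathcal Aw_{j+1}-c_1w_{j+1}+(c_1-c)w_j\|\le\delta.$$
Evaluating at the extrema of $w_{j+1}-w_j$ gives
$$c_1\|w_{j+1}-w_j\|\le(c_1-c)\|w_j-w_{j-1}\|+2\delta.$$
Hence $\|w_{j+1}-w_j\|\le3\delta/c$ for large $j$, and then $\|\mathcal Aw_{j+1}-cw_{j+1}\|\le(1+3c_1/c)\delta$. So $0$ lies in the closure of the set in the theorem. Adding an arbitrary continuous function of $x$ to $f$ proves density.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{P1}}]
The value function $w$ is a classical solution of
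$$\partial_tw+\tfrac12\sigma_1^2w-|\partial_{x_1}w|+\phi=0,\qquad w(\pi,\cdot)=\tilde h.$$

(i) Put $\delta=\|\tilde h-h\|+\pi\|\phi\|$. On the circle $\{x_2=0\}$ we have $\sigma_1^2w=0$. So $\partial_tw=-\phi$ at every maximum point of $w(t,\cdot,0)$, and hence $\max_{x_1}w(0,x_1,0)\ge1-\delta$. Steering to $x_1=0$ shows that $w(0,\cdot)\le-1+\delta$. Therefore $\delta\ge1$.

(ii) Suppose that $\delta=\Lip_{x_1}(\tilde h-h)+\frac\pi2\Lip_{x_1}\phi<1$. For $0\le s\le\frac\pi2$, consider
$$v(s,x_2)=\partial_{x_1}w\big(\pi-s,\tfrac\pi2+s,x_2\big).$$
Initially $v\ge1-\Lip_{x_1}(\tilde h-h)>0$. As long as $v$ stays positive, the equation is linear near the surface on which $v$ is evaluated. The difference quotients $\tilde v$ in $x_1$ that approximate $v$ then satisfy $|\partial_s\tilde v-\frac12\partial_{x_2}^2\tilde v|\le\Lip_{x_1}\phi$. By the maximum principle and continuation in $s$, we have $v\ge1-\delta$ up to $s=\pi/2$.

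In the same way, $\partial_{x_1}w(\pi-s,\frac{3\pi}2-s,x_2)\le-(1-\delta)$. At $s=\pi/2$ the two bounds apply at the same points, which is a contradiction.
\end{proof}

\end{document}
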